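# A tight trade-off between Elmore delay and congestion in global routing on uniform grids

Claude

*Autonomous unpublished manuscript*

**Keywords:** Steiner tree; Elmore delay; Global routing; Oblivious routing; Maximal inequality

**Abstract.** A global router must keep every net fast while sharing the tracks among all nets. We determine how far these aims conflict on a two-dimensional grid with uniform wire resistance and capacitance, where a net may use several parallel tracks of an edge. A randomized algorithm rebuilds any given routing tree without looking at the other nets. It increases the capacitance and the critical Elmore delay by a factor of at most $1+\varepsilon$. Suppose that the sink capacitance of each net at each vertex is bounded. Then, for a prescribed integer $p\ge2$, the expected $\ell_p$ norm of the edge loads is within a factor $O_\varepsilon(p^2)$ of the minimum over all routings, including those that ignore delay. In particular, in polynomial time every net can be routed within $3.39$ times its optimal delay while the expected sum of squared loads is within a constant factor of its minimum. For the maximum load on a grid of side $N$ the factor is $O_\varepsilon(\log^2N)$. The orders $p^2$ and $\log^2N$ are best possible, even if all nets are optimized together in unlimited time.

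## 1. Introduction

Delay-driven global routing asks for one Steiner tree per net such that signals arrive early and few wires share an edge. The two criteria can disagree. Take $m$ sinks of unit capacitance at one grid vertex next to an ideal driver. A shared wire uses one track and has Elmore delay $m+\frac12$. Separate wires have delay $\frac32$ and use $m$ tracks. Even sinks of zero capacitance cause a conflict, because the wire joining them must itself be charged.

Samanta et al. [12] formulate this two-criteria problem and treat it in two stages. They generate delay-driven candidate trees for each net, and then select among them by a gradient method with a quadratic overflow penalty. Their delay guarantee is a factor $n$ for $n$ sinks on a class of grids. Their congestion guarantee concerns the fractional selection among the candidates. This leaves open how much congestion good timing costs, compared with the best of all routings.

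For a single net in the rectilinear plane, Scheifele [13] gives a $3.39$-approximation of the Elmore delay, without congestion. Held et al. [8] reduce timing-constrained global routing to a single-net problem with prices. For linear delays, that problem has an approximation ratio logarithmic in the number of sinks; see Held and Perner [9].

Oblivious routing chooses the route of each net independently of the others. It achieves logarithmic ratios for the maximum load on meshes [10] and general graphs [11], and for $\ell_p$ norms [5]. For two-pin nets on meshes, Busch, Magdon-Ismail and Xi [3] combine a logarithmic ratio with constant stretch. Ghaffari, Haeupler and Zuzic [6] control path lengths in general graphs with polylogarithmic losses. These schemes do not control Elmore delay, which depends on downstream capacitance as well as path length.

We answer the question, up to constant factors, for uniform grids with bounded sink capacitance. Near-optimal delay for every net costs a factor $\Theta(p^2)$ in the $\ell_p$ norm of the loads and $\Theta(\log^2N)$ in the maximum load. For the sum of squared loads, the cost is therefore a constant, independent of the grid size and of the numbers of nets and sinks. The upper bound comes from a procedure that can follow any delay-driven tree algorithm and loses only $1+\varepsilon$ in delay.

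We use the cut-and-reconnect idea of [13] and random intermediate points as in [3,10,15]. The main new step is an inequality valid for all edge prices at once. It bounds the expected price of our tree by the price of *any* tree for the same net, after the prices are replaced by a maximal function of them.

Section 2 states the problem and the results. Section 3 gives the algorithm and bounds its delay, and Section 4 bounds its congestion. Section 5 derives consequences and Section 6 concludes. The appendix proves tightness.

## 2. Problem formulation

Let $G=(V,E)$ be the grid on $\{0,\dots,M\}\times\{0,\dots,N\}$, where $1\le M\le N$. All edges have the same resistance and the same capacitance, and both are scaled to $1$. Distances are rectilinear unless stated otherwise. Put $B(v,s)=\{x\in\mathbb Z^2:\|x-v\|_\infty\le s\}$.

A *net* has a source $o$ with resistance $r_0\ge0$ and sinks $k$ with capacitances $c_k\ge0$. These *pins* lie at grid vertices, and not all of them lie at the same vertex.

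A *routing tree* $T$ is a tree rooted at the source that contains the sinks. Its nodes are placed at grid vertices, and each arc $e$ is a walk of length $\ell_e\ge0$ between the positions of its ends. Walks may overlap. Overlapping wires are electrically separate, and each occupies a track. This model is more permissive than that of [12], where a tree is a subgraph of $G$.

Let $|T|$ be the total wire length and $C(T)=|T|+\sum_kc_k$. Let $C_e$ be the capacitance of the subtree below arc $e$, and let $P_x$ be the path from the root to a node $x$. The *wire delay* and the *critical Elmore delay* [4] are given by
$$w_x(T)=\sum_{e\in P_x}\ell_e\Big(\frac{\ell_e}2+C_e\Big),\qquad w(T)=\max_kw_k(T),\qquad t^*(T)=r_0C(T)+w(T).$$

A *routing* consists of one tree per net. Its *load* $z(e)$ is the total number of traversals of the grid edge $e$. Let $\mathrm{OPT}_p$ be the minimum of $\|z\|_p$ over all routings, with no constraint on delay.

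Let $\bar c(v)$ be the total capacitance of all sinks at $v$. An instance is *$\gamma$-bounded* if the sinks of any one net at any one vertex have total capacitance at most $\gamma$. Every pin touches a wire of its net, so in this case
$$\|\bar c\|_p\le4\gamma\,\mathrm{OPT}_p.\tag{1}$$

**Theorem 1.** *Let $0<\varepsilon\le1$, let $p\ge2$ be an integer, and let $1\le\alpha\le p$. Given one net and any routing tree $T_0$ for it, Algorithm SPREAD returns a random routing tree $T$ that always satisfies*
$$C(T)\le(1+\varepsilon)C(T_0),\qquad w(T)\le(1+\varepsilon\alpha)\,w(T_0).$$
*If the algorithm is applied independently to all nets, the resulting load satisfies*
$$\big(\mathbb E\|z\|_p^p\big)^{1/p}\le K_\varepsilon\,\frac{p^2}{\alpha}\,\big(\mathrm{OPT}_p+\|\bar c\|_p\big),$$
*where $K_\varepsilon$ depends only on $\varepsilon$ and is polynomial in $1/\varepsilon$.*

For $\alpha=1$ the critical delay of every net grows by a factor of at most $1+\varepsilon$. The example in the introduction shows that the term $\|\bar c\|_p$ cannot be omitted.

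**Theorem 2.** *Let $m\ge2$ be an integer and $M=N\ge4\cdot8^m$. There are $m$ nets with $r_0=1$ and zero sink capacitances that have the following properties.*

1. *They have an edge-disjoint routing that uses at most $100^m$ edges.*
2. *Every routing in which each net has at most $\beta$ times its optimal critical delay has an edge of load at least $m^2/(420\beta)$.*

## 3. Algorithm SPREAD

We assume $\varepsilon\le1/4$ and prove Theorem 1 with $O(\varepsilon)$ in place of $\varepsilon$; rescaling gives the statement. The notation $O(\cdot)$ hides absolute constants, and $\lesssim$ hides factors polynomial in $1/\varepsilon$. Put $\eta=\varepsilon^3$.

For a sink $v$, let $\sigma(v,s)$ be the length of a minimum spanning tree of the sinks in $B(v,s)$, plus their capacitances. Let $|T|_B$ be the number of unit steps of $T$ with both ends in $B$.

**Step 0. Normalization.** Delete the sinkless subtrees of $T_0$. Insert zero-length arcs so that every node has at most two children and the leaves are exactly the sinks. Let $T_M$ be a minimum spanning tree of the pins, in the same form. If $2w(T_0)>C(T_M)^2$, replace $T_0$ by $T_M$. Put
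$$C_0=C(T_0),\qquad R=\sqrt{2w(T_0)}.$$

**Step 1. Thinning.** Call an integer radius $s\ge1$ *dense* at a sink $v$ if
$$|T_0|_{B(v,s)}>\varepsilon^{-2}\sigma(v,2s).$$
Let $h(v)$ be the largest dense radius not exceeding $N$, or $0$ if there is none. Scan the sinks in order of nonincreasing $h$. A sink becomes an *anchor* unless it lies in $B(a,2h(a))$ for an earlier anchor $a$ with $h(a)\ge1$.

Run Kruskal's algorithm on the sinks with all anchors identified. This gives a shortest forest $F$ with one anchor in each component. It is a subforest of a minimum spanning tree of the sinks.

Form $T_1$ from the subtree of $T_0$ spanned by the source and the anchors, as follows. Replace each anchor by a *gate* with two zero-length outgoing arcs. One leads to the anchor and the other to the rest of its component of $F$, if any. Normalize these components as in Step 0. The wire of $T_0$ and the anchor capacitances are called *old*. The wire of $F$ and the other sink capacitances are called *new*.

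**Step 2. Cutting.** Give each part of $T_1$ the weight
$$\big(\varepsilon\cdot\text{old capacitance}+\varepsilon^{-1}\cdot\text{new capacitance}\big)/R.$$
Scan the arcs from the leaves upward. Whenever an arc and the current subtree below it have total weight at least $1$, detach this *piece*. Its subtree, without the top arc, becomes a *block*. What remains at the end is the *root block*. Discard sinkless blocks and the sinkless subtrees of blocks.

For a block $Q$, let $Q^+$ consist of $Q$ and a shortest path from $o$ to its root, called the *trunk*. Define the *size* $\kappa_Q=R+C(Q)$ and put $\rho_Q=R^2/\kappa_Q\le R$.

**Step 3. Bundling.** Let $j_Q$ be the largest integer $j\ge1$ with $2^j\le\varepsilon\rho_Q$, or $0$ if there is none. Put $J=\max_Qj_Q$ and
$$\Gamma_j=\frac{\varepsilon\alpha}{p}\cdot\frac{R^2}{2^j}\Big(\frac{2^j}R\Big)^{1/(2p)}\qquad(1\le j\le J).$$
For $j=J,\dots,1$, the *items* of level $j$ are the blocks with $j_Q=j$ and the bundles of level $j+1$. Start with one *bundle* per item. While two bundles each have size at most $\Gamma_j$, merge them and add their sizes.

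Each resulting bundle becomes a tree node whose children are its items, a block being attached by its trunk. The bundles of level $1$ and the blocks with $j_Q=0$ are attached to the source.

**Step 4. Random placement.** Work in $\mathbb Z^2$ and make all random choices independently. Place each bundle of level $j$ uniformly in
$$X_j=o+\{2^j,\dots,2^{j+1}-1\}^2.$$
Also put $X_0=\{o\}$.

In each $Q^+$, suppress the non-source nodes that have one child. The first arc is still called the trunk. From each remaining non-source node $x$, go once to the left child and then always to the right child until a sink $a(x)$ is reached. Call this path $\pi(x)$ and its length $g(x)$. For a leaf the path is trivial. These paths are arc-disjoint, a device also used in [2]. Move $x$ by a uniform vector in $\{0,\dots,\lfloor\eta g(x)\rfloor\}^2$.

**Step 5. Random wires.** For each arc, take a shortest path $P(0),\dots,P(\ell)$ between the new positions of its ends. Choose $\omega$ uniformly in $[0,1]^2$ and put, with coordinatewise rounding,
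$$P'(t)=P(t)+\lfloor\eta\min(t,\ell-t)\,\omega\rfloor.$$
Join consecutive points $P'(t)$ by shortest paths. Call the resulting tree $\widetilde T$.

Finally, fold $\mathbb Z^2$ onto $G$ by repeated reflection in the sides of $G$, and erase the loops of each arc. The folding map $f$ fixes $V$ and sends edges to edges. The result is $T$.

**Time complexity.** The running time is polynomial in $N$, $p$, $1/\varepsilon$, the size of the input tree and its capacitance. It is therefore polynomial for bounded sink capacitances and pseudo-polynomial in general.

### 3.1. Preliminary lemmas

**Lemma 1.** *Let a node $x$ have depth $D$, measured in wire length, and let its subtree have capacitance $C_x$. Then*
$$D(D/2+C_x)\le w_x(T)\le C(T)^2/2.$$
*Lengthening arcs by a total of $\Delta$ increases each wire delay by at most $\Delta(C(T)+\Delta)$. Shortening arcs increases no delay.*

**Proof.** If the head of $e\in P_x$ has depth $d$, then $C_x+D-d\le C_e\le C(T)-d$. Summation gives the lower bound and $w_x\le DC(T)-D^2/2\le C(T)^2/2$. The derivative of $w_x$ with respect to any arc length lies between $0$ and the total capacitance. This gives the other assertions. □

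By Lemma 1, the replacement in Step 0 increases neither $C$ nor $w$. After that step, every node of $T_0$ has depth at most $R$ and wire delay at most $R^2/2$. Moreover, for every routing tree $T'$ of the net,
$$1\le R\le C_0,\qquad R\le C(T_M)\le2|T'|+\sum_kc_k.\tag{2}$$

**Lemma 2.** *The new capacitance of $T_1$ is at most $\varepsilon^2C_0$. If $a,a'$ are distinct anchors, then $2h(a)\le\|a-a'\|_\infty$, and no radius larger than $h(a)$ is dense at $a$.*

**Proof.** The scanning rule gives the distance bound. It also makes the squares $B(a,h(a))$ disjoint, where $a$ ranges over the anchors with $h(a)\ge1$. The spanning trees counted by the corresponding values $\sigma(a,2h(a))$ connect every non-anchor to an anchor. Hence the new capacitance is at most
$$\sum_a\sigma(a,2h(a))\le\varepsilon^2\sum_a|T_0|_{B(a,h(a))}\le\varepsilon^2C_0.$$
If there are two anchors, then $h(a)\le N/2$, so $N$ is not dense at $a$. The density test is the same for all radii $s\ge N$. □

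**Lemma 3.** *At most $2\varepsilon C_0/R$ pieces are detached, and each has capacitance at least $\varepsilon R$. Every block satisfies*
$$C(Q^+)\le C(Q)+2R,\qquad w(Q^+)\le(1+O(\varepsilon))R^2/2,\qquad|Q^+|=O(\varepsilon^{-2}\rho_Q).$$

**Proof.** By Lemma 2 the total weight is at most $2\varepsilon C_0/R$. Each piece has weight at least $1$, which proves the first sentence.

Suppose that the root $x$ of $Q$ is a sink $k$, at distance $d\le R$ from $o$. By Lemma 1, $w(Q^+)=d(d/2+c_k)\le R^2/2$. Also $d\kappa_Q\le3R^2/2$. This gives all three bounds.

Otherwise $x$ has at most two children, each contributing weight less than $1$. Thus $C(Q)<2R/\varepsilon$, and the new capacitance of $Q$ is less than $2\varepsilon R$. There are two cases.

*The node $x$ is a gate or another node of $T_0$.* The trunk is no longer than the depth of $x$ in $T_0$. Set all new lengths and capacitances to zero. By Lemma 1, the delay at $x$ is then at most its delay in $T_0$, and the same holds along each arc below $x$. Restoring the new capacitance adds at most $2\varepsilon R^2$ along the trunk and the old arcs. It adds at most $4\varepsilon^2R^2$ along the new arcs, below which all capacitance is new.

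*The node $x$ lies below a gate.* All of $Q$ is new, and $x$ is within $2\varepsilon R$ of a sink. Hence $C(Q^+)\le(1+4\varepsilon)R$, and Lemma 1 bounds the delay.

In both cases the trunk has length at most $2R$. Since $\kappa_Q\le3R/\varepsilon$, we get $|Q^+|\le2\kappa_Q\le18\varepsilon^{-2}\rho_Q$. □

**Lemma 4.** *Let $\Lambda=\sum_Q\kappa_Q$. Level $j$ has at most $1+\Lambda/\Gamma_j$ bundles. Each of them either contains a single block or has size at most $2\Gamma_j$. Each has at most four children.*

**Proof.** When merging stops, at most one bundle has size at most $\Gamma_j$. This gives the count. A merge at level $j$ produces size at most $2\Gamma_j$, and $\Gamma_j/2\le\Gamma_{j+1}\le\Gamma_j$. This gives the size bound.

A block entering at level $j$ has size greater than $\varepsilon R^2/2^{j+1}\ge\Gamma_j/2$. All but at most one of the bundles of level $j+1$ also have size greater than $\Gamma_j/2$. A merged bundle therefore has at most $3+1$ children. □

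### 3.2. Capacitance and delay

**Claim 1.** *Every outcome satisfies $C(T)\le(1+O(\varepsilon))C_0$, $C(T)=O(\Lambda)$ and $w(T)\le(1+O(\varepsilon\alpha))R^2/2$.*

**Proof.** It suffices to consider $\widetilde T$. In Step 5, each coordinate of the offset rises to at most $\eta\ell/2$ and then falls. The walk thus has length at most $(1+2\eta)\ell$.

Within a block, $\sum_xg(x)\le|Q^+|$. The upper end of the trunk moves from $o$ by at most $4\varepsilon\rho_Q$. By Lemma 3, the arcs of $Q^+$ are therefore lengthened in total by
$$O(\eta|Q^+|+\varepsilon\rho_Q)=O(\varepsilon\rho_Q).$$
By Lemma 1, this adds $O(\varepsilon\rho_Q\kappa_Q)=O(\varepsilon R^2)$ to the delays within $Q^+$.

The arc into a bundle of level $j$ has length $O(2^j)$. So the path from $o$ to the trunk of $Q$ has length $O(\varepsilon\rho_Q)$. The block together with its whole connection to $o$ thus has capacitance $C(Q^+)+O(\varepsilon R)=O(\kappa_Q)$. Summation gives $C(T)=O(\Lambda)$. For the root block $C(Q^+)=C(Q)$, so Lemmas 2 and 3 also give
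$$C(T)\le C(T_1)+O(R)\cdot2\varepsilon C_0/R+O(\varepsilon R)\le(1+O(\varepsilon))C_0.$$

The capacitance on and below the arc into a bundle is at most a constant times the size of that bundle. By Lemma 4, these arcs contribute to a sink of $Q$ a delay of
$$O\Big(\sum_{j=1}^{j_Q}2^j(\Gamma_j+\kappa_Q)\Big)=O(\varepsilon\alpha R^2).$$
Here we used $\sum_{j\le J}(2^j/R)^{1/(2p)}=O(p)$. □

## 4. Congestion of the generated trees

Fix a net and an arbitrary routing tree $T^*$ for it. Define
$$\mu(v)=\sum_{e\ni v}z_{T^*}(e)+\sum_{k\text{ at }v}c_k\qquad(v\in V),$$
where $z_{T^*}$ is the load of $T^*$. Put $\mu=0$ outside $V$. For a set $B$, write $\mu(B)$ for the sum over $B$, and use the same convention for other functions.

### 4.1. Local lower bounds

Part (b) of the next lemma is a patching argument in the style of [1].

**Lemma 5.** *Let $s\ge1$ be an integer.*

(a) *For every pin $v$, $\mu(B(v,s))\ge\min(s,R)$.*

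(b) *For every sink $v$, $\sigma(v,s)\le17\mu(B(v,s))$.*

(c) *For every sink $v$, the edges of $F$ with an end in $B(v,s)$ satisfy $\sum_e\min(\ell_e,s)=O(\mu(B(v,9s)))$.*

**Proof.** Put $B=B(v,s)$. If $T^*$ stays in $B$, then $\mu(B)=2|T^*|+\sum_kc_k$. This is at least $\sigma(v,s)$, and at least $R$ by (2).

If $T^*$ leaves $B$, then $\mu(B)\ge s$. The edges of $T^*$ inside $B$ and the $8s$ edges of the boundary cycle of $B$ connect all sinks in $B$. A minimum spanning tree is at most twice as long as this network, so $\sigma(v,s)\le\mu(B)+16s$. This proves (a) and (b).

For (c), the edges of length at most $8s$ belong to a minimum spanning tree of the sinks in $B(v,9s)$, so (b) bounds their total length. If there is a longer edge, then $T^*$ leaves $B$ and $s\le\mu(B)$. It remains to show that there are at most $16$ longer edges.

Otherwise two of them, $ab$ and $a'b'$ with $a,a'\in B$ and lengths $\ell\ge\ell'>8s$, have unit direction vectors at distance at most $1/2$. Then $\|a-a'\|_1\le4s<\ell$ and
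$$\|b-b'\|_1\le4s+(\ell-\ell')+\ell'/2<\ell.$$
After $ab$ is deleted from the minimum spanning tree, one of $aa'$ and $bb'$ reconnects it. This contradicts minimality. □

**Lemma 6.** *Let $U_i$ be subtrees of $T_1$ such that every node lies in $O(1)$ of them. Let $a_i$ be a sink in $U_i$, and put $L_i=\min(C(U_i),R)$. Then, for every sink $v$ and every integer $s\ge1$,*
$$\sum_{i:\,a_i\in B(v,s)}\min(L_i,s)\lesssim\mu(B(v,18s)).$$

**Proof.** For each index in the sum, let $U_i'$ be the part of $U_i$ within wire distance $s$ of $a_i$. It lies in $B(v,2s)$ and has capacitance at least $\min(L_i,s)$. By bounded overlap, it suffices to bound the capacitance of the union of these parts.

The sinks contribute at most $\mu(B(v,2s))$. An edge of $F$ contributes at most $\min(\ell_e,2s)$, and only if it has an end in $B(v,2s)$. Lemma 5(c) bounds the total from $F$.

It remains to consider old wire. If $B(v,2s)$ contains two anchors $a,a'$, then $h(a)\le2s$, and the radius $4s$ is not dense at $a$ by Lemma 2. Hence
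$$|T_0|_{B(v,2s)}\le|T_0|_{B(a,4s)}\le\varepsilon^{-2}\sigma(a,8s)\le17\varepsilon^{-2}\mu(B(v,10s)).$$
Otherwise all parts $U_i'$ that contain old wire pass through the same gate, so there are $O(1)$ of them. We bound their terms directly: each is at most $\min(s,R)\le\mu(B(v,s))$. □

### 4.2. Prices and the maximal function

Let $y:\mathbb Z^2\to[0,\infty)$ be a bounded *price* function. Let $A_s(x)$ be its average on $B(x,s)$, for integers $s\ge0$. Put
$$H_s(x)=\sup_{t\ge s}A_t(x),\qquad Hy=H_0,\qquad\Psi(a,L)=\int_0^LH_{\lfloor t\rfloor}(a)\,dt.$$
Thus $Hy$ is the Hardy–Littlewood maximal function. Since $H_s$ is nonincreasing in $s$, we have $\Psi(a,\lambda L)\le\lambda\Psi(a,L)$ for $\lambda\ge1$.

The next lemma is a Carleson-type embedding, proved by the classical Whitney decomposition argument [14].

**Lemma 7.** *Suppose that finitely many pairs $(a_i,L_i)$ satisfy*
$$\sum_{j:\,a_j\in B(a_i,s)}\min(L_j,s)\le K\mu(B(a_i,18s))$$
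*for all $i$ and all integers $s\ge1$. Then $\sum_i\Psi(a_i,L_i)\le O(K)\sum_v\mu(v)Hy(v)$.*

**Proof.** Fix $\tau>0$, and consider the indices with $L_i>0$ and $H_0(a_i)>\tau$. Let $s_i$ be the largest integer in $[1,\lceil L_i\rceil]$ with $H_{s_i-1}(a_i)>\tau$. The integrand of $\Psi(a_i,L_i)$ exceeds $\tau$ on a set of measure $\min(L_i,s_i)$.

Put $\Omega=\bigcup_iB(a_i,36s_i)$. We have $A_t(a_i)>\tau$ for some $t\ge s_i-1$. For $x\in B(a_i,36s_i)$, the square $B(x,37t+36)$ contains $B(a_i,t)$. Hence $Hy>\tau/73^2$ on $\Omega$.

Let $d(x)$ be the $\ell_\infty$ distance from $x$ to the complement of $\Omega$. Put $i$ in class $b\ge0$ if $36\cdot2^b<d(a_i)\le72\cdot2^b$. Then $s_i<2^{b+1}$.

For each $b$, tile $\mathbb Z^2$ by squares of $2^b\times2^b$ points. In each tile containing points $a_i$ of class $b$, choose one of them, $a$. By hypothesis, the values $\min(L_i,s_i)$ of this class and tile sum to at most $2K\mu(B(a,18\cdot2^b))$.

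On this square, $18\cdot2^b<d(x)\le90\cdot2^b$. So all chosen squares lie in $\Omega$, and each point belongs to $O(1)$ of them. Therefore
$$\sum_i\min(L_i,s_i)\le O(K)\,\mu\big(\{Hy>\tau/73^2\}\big).$$
Integration over $\tau$ completes the proof. □

### 4.3. The expected price of one tree

The price of a walk or tree is the sum of $y$ over the starting points of its unit steps. Put $u=2p/(2p-1)$.

**Claim 2.** *For every price function $y$ and every routing tree $T^*$ of the net,*
$$\mathbb E\,y(\widetilde T)\lesssim\frac p\alpha\sum_v\mu(v)\big(H(y^u)(v)\big)^{1/u}.\tag{3}$$

**Proof.** *One arc.* Fix the end positions $x,x'$ of an arc, at distance $\ell$. In Step 5, let $m=\min(t,\ell-t)$. The point $P'(t)$ lies in $B(x,2m)\cup B(x',2m)$ and takes each value with probability $\lesssim(m+1)^{-2}$. At most three steps lead from it to $P'(t+1)$. Hence the expected price of the arc is
$$\lesssim\sum_{m=0}^{\ell-1}\big(A_{2m+2}(x)+A_{2m+2}(x')\big).\tag{4}$$

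Call a random point $X$ *spread around* $a$ if, for some integer $b\ge0$, it always lies in $B(a,b)$ and takes each value with probability $\lesssim(b+1)^{-2}$. Then $\mathbb EA_s(X)$ is a weighted sum of $y$ over $B(a,b+s)$, with weights $\lesssim(b+s+1)^{-2}$. So $\mathbb EA_s(X)\lesssim H_s(a)$.

Suppose that the ends of an arc are spread around $a$ and $a'$, and that their distance never exceeds $L$. By (4), its expected price is
$$\lesssim\Psi(a,L)+\Psi(a',L).\tag{5}$$

*Blocks and trunks.* Each block node $x$ is spread around $a(x)$. For an arc $e=(x,x')$ inside a block, let $U_e=\pi(x)\cup e\cup\pi(x')$, viewed as a subtree of $T_1$. The displaced ends are at distance at most $2C(U_e)$, and $C(U_e)\le2R/\varepsilon$. Thus (5) holds with the sinks $a(x),a(x')$ and with $L=\min(C(U_e),R)$.

Now consider the trunk of $Q$, with lower end $x$. By Lemma 3, the distance from $o$ to $a(x)$ is at most $|Q^+|\lesssim\rho_Q\lesssim2^{j_Q}$. The upper end is uniform in $X_{j_Q}$, so it too is spread around $a(x)$. The ends are at distance $\lesssim R$, so the expected price is $\lesssim\Psi(a(x),R)$.

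Let $U_Q$ be the piece from which $Q$ arose, or $T_1$ if $Q$ is the root block. By Lemma 3 and (2), $R\lesssim\min(C(U_Q),R)$.

The blocks are disjoint, the paths $\pi(x)$ are arc-disjoint, and the degrees in $T_1$ are at most three. So every node lies in $O(1)$ of the trees $U_e$ and $U_Q$. By Lemmas 6 and 7, all blocks and trunks together have expected price $\lesssim\sum_v\mu(v)Hy(v)$.

*Bundles.* The arc into a bundle of level $j$ stays in
$$D_j=o+\{2^{j-1}-1,\dots,2^{j+2}\}^2.$$
Apply (4) to $y\mathbf 1_{D_j}$. There are $O(2^j)$ terms, and each end takes each position with probability $O(4^{-j})$. The expected price is therefore $\lesssim2^{-j}y(D_j)$. By Lemma 4, the total over all bundles is
$$\lesssim\sum_{j=1}^J2^{-j}y(D_j)+\frac p\alpha\cdot\frac{\Lambda}{R^2}\sum_x\varphi(x)y(x),\qquad\varphi=\sum_{j=1}^J\Big(\frac R{2^j}\Big)^{1/(2p)}\mathbf 1_{D_j}.\tag{6}$$

Since $2^{-j}y(D_j)=O(2^jH_{2^j}(o))$, the first sum is $O(\Psi(o,R))$. By Lemmas 5(a) and 7, it is $O(\sum_v\mu(v)Hy(v))$.

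For the second sum, fix a sink $k$ and put $B^*=B(k,\lceil2R\rceil)$. This square contains all sinks. We first show that
$$\Lambda\lesssim\mu(B^*).\tag{7}$$
Let $\sigma^*=\sigma(k,\lceil2R\rceil)$. By Lemma 5, both $R$ and $\sigma^*$ are $O(\mu(B^*))$. With one anchor, the old wire of $T_1$ has length at most $R$. With more anchors, Lemma 2 gives $|T_0|\le\varepsilon^{-2}\sigma^*$. The remaining capacitance of $T_1$ is at most $\sigma^*$. Hence $C(T_1)\lesssim\mu(B^*)$. By Lemma 3, $\Lambda\le R+(1+1/\varepsilon)C(T_1)$, which proves (7).

The sets $D_j$ have bounded overlap, so
$$\Big(R^{-2}\sum_x\varphi(x)^{2p}\Big)^{1/(2p)}\le O(1)\Big(R^{-2}\sum_{j=1}^J4^j\frac R{2^j}\Big)^{1/(2p)}=O(1).$$
They all lie within distance $O(R)$ of every $v\in B^*$. Hölder's inequality with exponents $2p$ and $u$ therefore gives
$$R^{-2}\sum_x\varphi(x)y(x)=O\big((H(y^u)(v))^{1/u}\big)\qquad(v\in B^*).$$
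Together with (7), this bounds the second term of (6) by the right side of (3). The earlier terms obey the same bound, because $Hy\le(H(y^u))^{1/u}$ and $\alpha\le p$. □

### 4.4. All nets together

We use the Hardy–Littlewood maximal inequality [14, Ch. I]: for $1<\nu\le2$ and nonnegative $\psi\in\ell_\nu(\mathbb Z^2)$,
$$\|H\psi\|_\nu\le\frac{O(1)}{\nu-1}\|\psi\|_\nu.\tag{8}$$
It also holds for doubly periodic $\psi$, with norms taken over one period. To see this, restrict the radii to at most $t$ and apply (8) to $\psi$ truncated to $L\times L$ periods. Then let $L\to\infty$, and afterwards $t\to\infty$.

**Proof of Theorem 1.** Claim 1 gives the bounds on capacitance and delay.

Choose the trees $T^*$ from a routing that attains $\mathrm{OPT}_p$. Let $\bar\mu$ be the sum of their functions $\mu$. Then
$$\|\bar\mu\|_p\le4\,\mathrm{OPT}_p+\|\bar c\|_p.$$
Put $\bar z=\mathbb Ez$ and $p'=p/(p-1)$. Take edge prices $\lambda_e\ge0$ with $\|\lambda\|_{p'}=1$, and define $y(x)=\sum_{e\ni f(x)}\lambda_e$. This function has periods $2M$ and $2N$. Over one period, $\|y\|_{p'}=O(1)$.

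Let $\nu=p'/u=1+1/(2p-2)$. Claim 2, Hölder's inequality and (8) give
$$\sum_e\lambda_e\bar z(e)\le\sum_{\text{nets}}\mathbb E\,y(\widetilde T)\lesssim\frac p\alpha\|\bar\mu\|_p\,\|H(y^u)\|_\nu^{1/u}\lesssim\frac{p^2}\alpha\|\bar\mu\|_p.$$
By duality,
$$\|\bar z\|_p\lesssim\frac{p^2}\alpha\|\bar\mu\|_p.\tag{9}$$

It remains to bound the fluctuations. Sources are fixed, and all other nodes have degree at most five by Lemma 4. Colour the arcs with five colours so that arcs sharing a non-source node get different colours. Arcs of one colour are independent random simple paths in $G$. Their load $Z$ on a grid edge $e$ is thus a sum of independent indicators, with mean at most $\bar z(e)$.

Expanding one factor of $Z$ gives $\mathbb EZ^i\le\bar z(e)\,\mathbb E(1+Z)^{i-1}$. By induction and Minkowski's inequality,
$$\mathbb EZ^p\le\bar z(e)\big(\bar z(e)+p-1\big)^{p-1}\le2^p\big(\bar z(e)^p+p^p\bar z(e)\big).$$
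Summing over the edges and combining the five colours, we obtain
$$\big(\mathbb E\|z\|_p^p\big)^{1/p}\le10\big(\|\bar z\|_p+p\|\bar z\|_1^{1/p}\big).$$
By Claim 1 and (7), $\|\bar z\|_1\lesssim\|\bar\mu\|_1$. Every nonzero value of $\bar\mu$ is at least $1$, so $\|\bar\mu\|_1\le\|\bar\mu\|_p^p$. The theorem now follows from (9) and $p\le p^2/\alpha$. □

## 5. Consequences for the two-criteria problem

**Corollary 1.** *Fix $\gamma$. For $\gamma$-bounded instances, a randomized polynomial-time algorithm routes every net within $3.39$ times its optimal critical delay and achieves*
$$\mathbb E\sum_ez(e)^2\le O\big((1+\gamma)^2\big)\,\mathrm{OPT}_2^2.$$
*Alternatively, with the same delay bound, it achieves $\mathbb E\|z\|_\infty\le O((1+\gamma)\log^2|E|)\,\mathrm{OPT}_\infty$.*

**Proof.** The ratio $3.39$ and the method for obtaining it are due to Scheifele [13]. We verify them in our model.

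Let $C_{\min}$ be the least capacitance of a routing tree. Put $R_0^2=\max_kd_k(d_k+2c_k)$, where $d_k$ is the distance from $o$ to $k$. Every tree has critical delay at least $r_0C_{\min}+R_0^2/2$.

Arora's approximation scheme for rectilinear Steiner trees [1] gives a tree of capacitance at most $1.001\,C_{\min}$. Its Steiner points can be moved to the Hanan grid [7] without increasing its length. Normalize it and cut it as in Step 2, now with weight equal to capacitance divided by $0.42R_0$. Connect one sink of each detached block directly to $o$, by a path of length at most $R_0$.

The total capacitance is at most $1.001(1+1/0.42)C_{\min}<3.386\,C_{\min}$. A block consisting of one sink has wire delay at most $R_0^2/2$. Any other block, together with its connection, has capacitance at most $1.84R_0$. By Lemma 1 its wire delay is less than $3.386\,R_0^2/2$.

Now apply Theorem 1 and (1) with $\varepsilon=0.001$ and $\alpha=1$. Take $p=2$ for the first assertion. For the second take $p_0=\lceil\log_2|E|\rceil$, for which $\|z\|_\infty\le\|z\|_{p_0}\le2\|z\|_\infty$. □

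For an instance, consider the least $\|z\|_p$ among routings in which every net has at most $\beta$ times its optimal critical delay. Divide it by $\mathrm{OPT}_p$. Let $\Phi(N,p,\beta)$ be the supremum of this ratio over $\gamma$-bounded instances with $M=N$.

**Corollary 2.** *Fix $\gamma\ge0$. Let $N\ge4$, $p\in\{2,3,\dots,\infty\}$ and $k=\min(p,\log_2N)$. Then*
$$\Phi(N,p,\beta)=\Theta(k^2/\beta)\qquad(2\le\beta\le k).$$
*For every fixed $\beta>1$, $\Phi(N,p,\beta)=\Theta(k^2)$.*

**Proof.** For the upper bounds, apply Theorem 1 to delay-optimal trees, with exponent $\min(p,p_0)$. All norms with exponent at least $p_0$ agree within a factor $2$. Use $\varepsilon=1$ and $\alpha=\beta-1$ for the first assertion. Use $\varepsilon=\min(1,\beta-1)$ and $\alpha=1$ for the second.

For the lower bounds, apply Theorem 2 with $m=\min(p,\lfloor(\log_2N-2)/3\rfloor)$. Its instance has $\mathrm{OPT}_p\le100$. If $m<2$, then $k=O(1)$ and the bound $\Phi\ge1$ suffices. □

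## 6. Conclusion

On uniform grids with bounded sink capacitance, near-optimal Elmore delay for every net is compatible with a constant-factor optimal sum of squared loads. Achieving this needs no coordination between nets. For higher norms the unavoidable loss grows as $p^2$, and it reaches order $\log^2N$ for the maximum load.

The congestion constants are large and have not been optimized, so the result does not promise zero overflow at the original capacities. It also does not cover blockages, nonuniform wires or individual sink deadlines. These are the natural next cases.

## Appendix A. Tightness of the bound

**Proof of Theorem 2.** Translate the grid so that it contains $[0,2\cdot8^m]\times[-m,8^m]$. For $i=1,\dots,m$, put $R_i=4^m2^i$. Net $i$ has source $(0,-i)$ and one sink at each of the $n_i=R_i^2$ grid points of the box $[R_i,2R_i)\times[0,R_i)$.

Route net $i$ along row $-i$ to column $R_i$, then up to its box, and then along a spanning tree of the box. These trees are edge-disjoint and use at most $2\cdot64^m\le100^m$ edges.

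Net $i$ can also be routed by a separate path for each row of its box. Each path has length at most $4R_i$. The capacitance is then at most $4R_i^2$ and the wire delay at most $8R_i^2$. So the optimal critical delay is at most $12n_i$.

Now take any routing within a factor $\beta$ of the optimal delays, and subdivide its wires into unit arcs. Suppose that a unit arc $e$ of net $i$ has $n_e\ge1$ sinks below it. They occupy distinct vertices, so $C_e\ge n_e-1$, and the delay along $e$ is at least $n_e/2$. Averaging over the sinks gives
$$12\beta n_i\ge\frac1{2n_i}\sum_en_e^2.\tag{A.1}$$

For integers $s$ with $m\le s<4^m$, let $E_s$ be the set of grid edges leaving $B((0,0),s)$. These cuts are disjoint, and $|E_s|\le8s+4\le12s$. Each separates all sources from all sinks.

Let $x_i(s)$ be the number of unit arcs of net $i$ on $E_s$. Their values $n_e$ sum to at least $n_i$, so their squares sum to at least $n_i^2/x_i(s)$. By (A.1),
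$$\sum_s\frac1{x_i(s)}\le24\beta\qquad(i=1,\dots,m).$$

Let $Z$ be the maximum load. Then $\sum_ix_i(s)\le12sZ$. By the Cauchy–Schwarz inequality,
$$24\beta m\ge\sum_s\sum_i\frac1{x_i(s)}\ge\frac{m^2}{12Z}\sum_{s=m}^{4^m-1}\frac1s\ge\frac{m^2}{12Z}\ln\frac{4^m}m\ge\frac{m^3\ln2}{12Z}.$$
Therefore $Z\ge m^2\ln2/(288\beta)\ge m^2/(420\beta)$. □

## References

[1] S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, J. ACM 45 (1998) 753–782.

[2] A. Borchers, D.-Z. Du, The k-Steiner ratio in graphs, SIAM J. Comput. 26 (1997) 857–869.

[3] C. Busch, M. Magdon-Ismail, J. Xi, Optimal oblivious path selection on the mesh, IEEE Trans. Comput. 57 (2008) 660–671.

[4] W.C. Elmore, The transient response of damped linear networks with particular regard to wideband amplifiers, J. Appl. Phys. 19 (1948) 55–63.

[5] M. Englert, H. Räcke, Oblivious routing for the $L_p$-norm, in: FOCS, 2009.

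[6] M. Ghaffari, B. Haeupler, G. Zuzic, Hop-constrained oblivious routing, in: STOC, 2021; arXiv:2011.10446.

[7] M. Hanan, On Steiner's problem with rectilinear distance, SIAM J. Appl. Math. 14 (1966) 255–265.

[8] S. Held, D. Müller, D. Rotter, R. Scheifele, V. Traub, J. Vygen, Global routing with timing constraints, IEEE Trans. CAD 37 (2018) 406–419.

[9] S. Held, E. Perner, Cost-distance Steiner trees for timing-constrained global routing, arXiv:2503.04419, 2025.

[10] B.M. Maggs, F. Meyer auf der Heide, B. Vöcking, M. Westermann, Exploiting locality for data management in systems of limited bandwidth, in: FOCS, 1997.

[11] H. Räcke, Optimal hierarchical decompositions for congestion minimization in networks, in: STOC, 2008.

[12] R. Samanta, A.I. Erzin, S. Raha, Y.V. Shamardin, I.I. Takhonov, V.V. Zalyubovskiy, A provably tight delay-driven concurrently congestion mitigating global routing algorithm, Appl. Math. Comput. 255 (2015) 92–104.

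[13] R. Scheifele, Steiner trees with bounded RC-delay, Algorithmica 78 (2017) 86–109.

[14] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

[15] L.G. Valiant, G.J. Brebner, Universal schemes for parallel communication, in: STOC, 1981.
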